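# MINIMAX ESTIMATION FROM FEW LINEAR STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed in Gaussian white noise of level $n^{-1/2}$, and only $N$ linear statistics, chosen before the data are seen, are kept. For Besov and Triebel bodies with $p<2$ and $\alpha>1/p-1/2$, and for total variation balls, we find the order of the minimax risk in $n$ and $N$, logarithms included. The result holds for randomly chosen statistics, and for deterministic ones when $\alpha>1/2$. The number of statistics needed for the minimax rate has a phase transition at $\alpha=2/p-1$. The bump algebra and total variation lie on this line, and need order $n^{1/3}\log^2n$ statistics, against $n^{2/3}$ wavelet coefficients. For Besov bodies on the line, with $N$ of the critical order, we find the exact asymptotic risk, again assuming $\alpha>1/2$ in the deterministic case. For the bump algebra in its wavelet norm, along sequences $n=n_08^h$, this gives a sharp threshold for $N$ above which even the minimax constant is preserved. The threshold for deterministic statistics is exactly three times that for random ones.

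*Key words and phrases.* Minimax risk, Besov and Triebel bodies, bump algebra, total variation, linear sketch, noise folding, exact constants.

**Contents**

1. Introduction
2. Sequence space
3. Estimation at one resolution level
4. Exact asymptotics on the critical line
5. Rates over Besov bodies
6. Triebel bodies and total variation
7. Discussion

Appendix

## 1. Introduction

Consider a function $f$ observed in white noise,
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],$$
and suppose that the record must be reduced, before it is inspected, to $N$ numbers $\int\varphi_i\,dY$. The functions $\varphi_1,\dots,\varphi_N\in L^2[0,1]$ are arbitrary, and we call them a *sketch*. A sketch may be *fixed*, or it may be *random*, that is, drawn independently of the data and known to the statistician. Any measurable estimator may then be used. We study
$$\mathcal R_N(\varepsilon,\mathcal F)=\inf_{\text{sketch}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_2^2 ,$$
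where the expectation includes the draw of the sketch. The two versions are written $\mathcal R_N^{\rm fix}$ and $\mathcal R_N^{\rm ran}$. If $\mathcal R$ is the minimax risk from the full data, then $\mathcal R\le\mathcal R^{\rm ran}_N\le\mathcal R^{\rm fix}_N$.

The class $\mathcal F=\mathcal F(C)$ will be a ball of radius $C$ in $B^\alpha_{p,q}$ or $F^\alpha_{p,q}$, normed through wavelet coefficients as in Donoho and Johnstone (1998), hereafter [DJ98]. We also treat the total variation ball $TV(C)$, to which we assign $\alpha=p=1$. Throughout, $0<p<2$, $0<q\le\infty$, and
$$g=\frac2p-1,\qquad a=\alpha-\frac g2>0,\qquad n=\frac{C^2}{\varepsilon^2},\qquad K=n^{1/(2\alpha+1)}.$$
The minimax risk and the minimax linear risk have orders $C^2n^{-r}$ and $C^2n^{-r'}$ [DJ98], where
$$r=\frac{2\alpha}{2\alpha+1},\qquad r'=\frac{2a}{2a+1}.$$

Thus $\mathcal R\asymp K\varepsilon^2$, the risk of a problem with $K$ parameters. Yet the reduction to finite dimension in [DJ98, (52)] keeps more than $K^{\alpha/a}$ wavelet coefficients, and no set of wavelet coefficients of smaller order than $K^{\alpha/a}$ will do (Section 7.1). For the two leading examples of that paper, the bump algebra $B^1_{1,1}$ and total variation, these numbers are $n^{1/3}$ and $n^{2/3}$. We determine how much of the gap can be closed by other linear statistics.

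Call $\alpha=g$ the *critical line*, and put
$$b=\begin{cases}1,&\alpha\ne g,\\[2pt] 2+\dfrac{(1-p/q)_+}{1-p/2},&\alpha=g,\ \text{Besov},\\[6pt] 2,&\alpha=g,\ \text{Triebel or total variation}.\end{cases}$$
Constants in $\asymp$ and $\lesssim$ depend only on $\alpha,p,q$ unless we say otherwise.

**THEOREM 1.** *Let $\mathcal F$ be a Besov or Triebel ball with $p<2$ and $a>0$, or a total variation ball. For all $n\ge2$ and $N\ge1$,*
$$\mathcal R^{\rm ran}_N(\varepsilon,\mathcal F)\asymp C^2\left\{n^{-r}+N^{-2\alpha}+\left(\frac{(\log n)^b}{nN}\right)^{r'}\right\}.\tag{1}$$
*The same holds for $\mathcal R_N^{\rm fix}$ if $\alpha>1/2$, a condition which is automatic when $p\le1$.*

The first term is due to noise alone and the second to compression alone. The third comes from their interaction. It carries the exponent of the *linear* minimax risk, although the estimator is unrestricted. Comparing the terms gives the following.

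**COROLLARY 1.** *Under the conditions of Theorem 1, a sequence $N=N(n)$ satisfies $\mathcal R_N=O(\mathcal R)$ if and only if it is at least of order*
$$K\quad(\alpha>g),\qquad K(\log n)^b\quad(\alpha=g),\qquad K^{g/(2a)}\log n\quad(\alpha<g).$$

Below the line, $g/(2a)>1$, so every sketch that keeps the minimax rate is larger than $K$ by a power of $n$. The bump algebra and total variation need $n^{1/3}\log^2n$ statistics, while $B^1_{1,\infty}$ needs $n^{1/3}\log^4n$. The usual inclusions $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$ therefore do not settle the total variation case.

Here is the reason for the transition. At a resolution level with $xK$ coefficients, the ball permits about $Kx^{-2a/g}$ equal spikes whose total energy matches the minimax risk. Keeping $m$ statistics from this level multiplies the noise variance by $xK/m$. To locate the spikes we then need $m\approx Kx^{1-2a/g}\log x$. The sum over dyadic $x$ is dominated by coarse levels if $\alpha>g$ and by fine levels if $\alpha<g$. On the line, all levels with between $K$ and $K^2$ coefficients contribute.

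On the line, the Besov problem can be solved with its constant. Put
$$S=4(\log2)\Bigl(1-\frac1b\Bigr)^{b-1}(\log_2K)^b,\qquad \kappa^{\rm fix}=1,\qquad\kappa^{\rm ran}=\frac{2-p}{4-p}.$$

**THEOREM 2.** *Let $\mathcal F(C)$ be a Besov ball with $p<2$ and $\alpha=2/p-1$. In the fixed case assume also $\alpha>1/2$. If $n\to\infty$ and $N/(K\log^bn)$ stays bounded away from $0$ and $\infty$, then*
$$\mathcal R_N(\varepsilon,\mathcal F(C))\sim\sup_{\substack{u,v\ge0\\ \|(u,v)\|_q\le1}}\left\{\mathcal R(\varepsilon,\mathcal F(uC))+v^pC^2\Bigl(\frac{\kappa S}{nN}\Bigr)^{1-p/2}\right\},\tag{2}$$
*with $\kappa=\kappa^{\rm fix}$ or $\kappa^{\rm ran}$ according to the type of sketch.*

Nature divides the radius between the usual least favorable signal and fine spikes which the sketch cannot locate. A random sketch gains by concealing how accurately it measures each location.

For the bump algebra, (2) combines with the exact asymptotics of [DJ98]. Let $\rho_1(\tau)$ be the largest Bayes risk for estimating $\xi$ from one $N(\xi,1)$ observation, among priors with $E|\xi|\le\tau$. Let
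$$V(t)=\sup\Bigl\{\sum_{j\in\mathbb Z}2^j\rho_1(t_j):\ t_j\ge0,\ \sum_{j\in\mathbb Z}2^{3j/2}t_j\le t\Bigr\}.$$
By [DJ98, Theorems 4–6 and (38)], $V$ is finite and positive on $(0,\infty)$, and
$$V(2^{3/2}t)=2V(t),\qquad \mathcal R(\varepsilon,\mathcal F(C))\sim\varepsilon^2V(C/\varepsilon)\quad\text{as }C/\varepsilon\to\infty.\tag{3}$$
The function $V$ is concave because $\rho_1$ is. Write $V'$ for its left derivative.

**COROLLARY 2.** *Let $\alpha=p=q=1$. Fix $n_0>0$, and let $n=n_08^h$ with $h\to\infty$ through the integers. Define*
$$N_c=\frac{2\kappa}{9\log2}\,\frac{\log^2n}{V'(\sqrt n)^2}\asymp n^{1/3}\log^2n,$$
*with $\kappa=1$ for fixed sketches and $\kappa=1/3$ for random ones. If $N/N_c\to\lambda\in(0,\infty)$, then $\mathcal R_N/\mathcal R$ converges. The limit equals $1$ if $\lambda\ge1$ and exceeds $1$ if $\lambda<1$.*

Section 2 passes to sequence space, and Section 3 gives upper and lower bounds at a single level. Section 4 proves Theorem 2 and Corollary 2. Sections 5 and 6 prove Theorem 1. Section 7 discusses the scope of the results and their relation to work on widths and compressed sensing. Two technical proofs are in the Appendix.

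## 2. Sequence space

In an orthonormal wavelet basis the data are $y_I=\theta_I+\varepsilon z_I$, with $z_I$ iid $N(0,1)$. The index $I$ runs over dyadic intervals. Level $j\ge0$ consists of the $2^j$ intervals of length $2^{-j}$, and $\theta_j$ denotes the coefficients at that level. We ignore the single coefficient of the father wavelet, which can be handled with one statistic and risk $\varepsilon^2$.

By rescaling, **we take $\varepsilon=1$ and $C=\sqrt n$ from now on.** Define $c_j=c_j(\theta)$ by
$$\|\theta_j\|_p=c_j\sqrt n\,2^{-ja}.$$
The Besov body $\Theta^\alpha_{p,q}(C)$ is the set where $\|c\|_q\le1$. We write $R(u)$ for the full-data minimax risk over $\Theta^\alpha_{p,q}(uC)$. The Triebel body $\Phi^\alpha_{p,q}(C)$ is the set where
$$\Bigl\|\Bigl(\sum_I\bigl(2^{j(\alpha+1/2)}|\theta_I|\,1_I\bigr)^q\Bigr)^{1/q}\Bigr\|_{L^p}\le C .$$
Minkowski's inequality and the monotonicity of $\ell_q$ norms give
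$$\Theta^\alpha_{p,p\wedge q}(C)\subset\Phi^\alpha_{p,q}(C)\subset\Theta^\alpha_{p,\infty}(C).\tag{4}$$

We use two elementary bounds. The first is
$$W(\theta,\mu):=\sum_I\min(\theta_I^2,\mu^2)\le\mu^{2-p}\|\theta\|_p^p .$$
For the second, let $h$ be what remains of a vector $\theta$ when its $s$ largest entries in absolute value are set to zero. Then $\|h\|_\infty\le s^{-1/p}\|\theta\|_p$, so
$$\|h\|_2^2\le s^{-g}\|\theta\|_p^2,\qquad\text{and}\qquad s^{-1}\|h\|_1^2\le s^{-g}\|\theta\|_p^2\quad\text{if }p\le1.\tag{5}$$

## 3. Estimation at one resolution level

### 3.1. Thresholding from a sketch

With $m$ statistics from $M$ coordinates, one can imitate hard thresholding at noise variance $M/m$. We need a version which keeps the constant in the threshold. It is proved in the Appendix.

**PROPOSITION 1.** *For $0<\eta\le1/6$ there is $D=D(\eta)\geq1$ with the following property. Let $y\sim N(\theta,I_M)$. Let the integers $1\le s\le m\le M$ and the real number $\ell$ satisfy*
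$$m\ge Ds\log(eM/s),\qquad\ell\ge D,$$
*and put*
$$\mu=\frac{1+\eta}{1-3\eta}\bigl(\sqrt{M/m}+4\bigr)\sqrt{2\ell}.$$
*There are a random sketch of size $m$ and an estimator such that, for all $\theta$, with $h$ as in (5),*
$$E\|\hat\theta-\theta\|_2^2\le\sum_I\theta_I^21\{|\theta_I|\le(1+\eta)\mu\}+14\eta W(\theta,\mu)+D\bigl(\|h\|_2^2+M\mu^2e^{-\ell}\bigr).\tag{6}$$
*There is a fixed sketch for which (6) holds with the extra term $D\|h\|_1^2\log(eM/m)/m$.*

At level $j$, if $c_j\le1$, (5) gives
$$\|h\|_2^2\le n2^{-2aj}s^{-g}.\tag{7}$$
If $p\le1$, the extra term is at most $D$ times the right side of (7), because $\log(eM/m)/m\le1/s$. If $p>1$, Hölder's inequality bounds it by
$$Dn2^{j(1-2\alpha)}\log(e2^j/m)/m.\tag{8}$$
The assumption $\alpha>1/2$ is used only to sum (8) over levels.

### 3.2. Leverages

Given any sketch, orthonormalize its functions and let $A$ be the matrix whose rows are their wavelet coefficients. The retained data are equivalent to $Ay\sim N(A\theta,\mathrm{Id})$. The *leverage* of coordinate $I$ is $w_I=\|Ae_I\|_2^2$, and
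$$\sum_Iw_I\le N.\tag{9}$$
This holds whether or not the sketch mixes different levels.

**LEMMA 1.** *Fix $\eta>0$ and a sketch. Suppose that under a prior, $\theta_I$ is independent of the other coordinates, and equals $t$ with probability $\pi$ and $0$ otherwise. If $w_It^2\le(2-\eta)\log(1/\pi)$, then every estimator based on the sketch has*
$$E(\hat\theta_I-\theta_I)^2\ge(1-o(1))\,\pi t^2\qquad(\pi\to0),$$
*where $o(1)$ depends only on $\pi$ and $\eta$.*

PROOF. Reveal the other coordinates. A sufficient statistic is then $\sqrt{w_I}\,\theta_I+Z$, with $Z$ standard normal. Put $\lambda=\sqrt{w_I}\,t$. When $\theta_I=t$, the posterior odds in favor of $t$ are
$$\frac{\pi}{1-\pi}\exp(\lambda^2/2+\lambda Z).$$
They tend to zero in probability, uniformly over $\lambda^2\le(2-\eta)\log(1/\pi)$. So, given $\theta_I=t$, the posterior mean has mean squared error $(1-o(1))t^2$. □

## 4. Exact asymptotics on the critical line

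In this section $\alpha=g$. Then $2a=g$, $r'=ap=1-p/2$ and $\kappa^{\rm ran}=r'/(1+r')$. Put
$$J=\log_2K,\qquad x_j=2^j/K,\qquad F=n^{p/2}(\kappa S/N)^{r'}\asymp K\,(KJ^b/N)^{r'}.$$
The right side of (2) is $\sup\{R(u)+v^pF\}$.

We fix a small $\eta>0$, let $n\to\infty$, and finally let $\eta\to0$. Constants in $O(\eta)$ do not depend on $\eta$. Other constants in this section may depend on $\eta$, and on the bounds for $N$ in Theorem 2.

### 4.1. Allocation across levels

Both halves of the proof lead to the same optimization. If level $j$ receives $m_j$ statistics, then spikes of squared height $2\kappa\ell_j2^j/m_j$ will be at the limit of detection, where $\ell_j\approx2\log x_j$. A level made up of such spikes has energy
$$\|\theta_j\|_p^p\Bigl(\frac{2\kappa\ell_j2^j}{m_j}\Bigr)^{r'}=n^{p/2}c_j^p\Bigl(\frac{2\kappa\ell_j}{m_j}\Bigr)^{r'}.\tag{10}$$
Since $(1-p/q)_+=(b-2)r'$, two applications of Hölder's inequality give
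$$\max_{\|c\|_q\le1}\sum_jc_j^p\Bigl(\frac{\ell_j}{m_j}\Bigr)^{r'}=\Bigl\|\frac{\ell}{m}\Bigr\|_{1/(b-2)}^{r'}\ge\Bigl(\frac{\|\ell\|_{1/(b-1)}}{\sum_jm_j}\Bigr)^{r'},\tag{11}$$
where $1/0=\infty$. Equality holds when $m_j\propto\ell_j^{1/(b-1)}$. If $q\le p$, a maximizing $c$ is the indicator of one level. If $q>p$, it is proportional to a fixed power of $\ell_j/m_j$.

For $\ell_j=2\log x_j$ on $J\le j\le2J$, a Riemann sum gives
$$2\|\ell\|_{1/(b-1)}\sim4(\log 2)\Bigl(\int_0^Jt^{1/(b-1)}dt\Bigr)^{b-1}=S.\tag{12}$$
Moving the endpoints or the $\ell_j$ by $O(\eta J)$, as we do below, changes (12) by a factor $1+O(\eta)$.

### 4.2. A nearly least favorable prior

We prove the lower bound for a wider range of $N$ than Theorem 2 requires, for use in Section 5.

**PROPOSITION 2.** *If $\alpha=g$, $n\to\infty$ and $N=K^{1+o(1)}$, then for either type of sketch*
$$\mathcal R_N\ge\sup_{\|(u,v)\|_q\le1}\{R(u)+v^pF\}-o(K+F).$$

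PROOF. Fix a sketch and a pair $(u,v)$. We build a prior with independent coarse and fine parts. All estimates are uniform in the sketch and in $(u,v)$.

*The coarse part.* Soft thresholding of a unit normal observation at $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(\theta_I^2,1+\lambda^2)$ [Johnstone (2019), Chapter 8]. Take $\lambda^2=4j\log2$ at level $j$, and note that $\|\theta_j\|_p^p\le Kx_j^{-r'}$. With the full data, the levels $j\ge(1+\eta)J$ can thus be estimated with total risk $o(K)$.

Hence the restriction of $\Theta^\alpha_{p,q}(uC)$ to the levels $j<(1+\eta)J$ has minimax risk at least $R(u)-o(K)$. This set is compact and finite dimensional. We use a least favorable prior on it, which contributes $R(u)-o(K)$ even if all the data are revealed.

*The fine part.* If $v<\eta$, we omit this part and lose at most $\eta^pF$. Assume $v\ge\eta$. On the levels $(1+\eta)J\le j\le(2-\eta)J$, set
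$$\ell_j=2\log x_j,\qquad m_j=\frac{\eta N}J+E\sum_{I\text{ in level }j}w_I .$$
By (9), $\sum m_j\le(1+\eta)N$, and each $m_j=K^{1+o(1)}$. Let $(c_j)$ be the maximizer in (11), and discard the levels where it vanishes. On the remaining levels $c_j=K^{o(1)}$. Put $\rho_j=(1-\eta)vc_j\sqrt n\,2^{-ja}$.

We next choose a leverage cutoff $\omega_j$ and a subset $\mathcal G_j$ of level $j$.

* For a fixed sketch, let $\omega_j=(1+\eta)m_j2^{-j}$ and $\mathcal G_j=\{I:w_I\le\omega_j\}$. By Markov's inequality, $|\mathcal G_j|\ge2^j\eta/(1+\eta)$.
* For a random sketch, draw $U$ with density $(1+r')t^{r'}$ on $(0,1)$, independently of the sketch. Let $\omega_j=Um_j2^{-j}/\kappa$, and let $\mathcal G_j$ be the whole level. If $U<\eta$, set the entire fine part to zero. We reveal $U$ to the estimator.

Given these choices, let the coordinates in the sets $\mathcal G_j$ be independent, equal to $t_j$ with probability $\pi_j$ and to $0$ otherwise, where
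$$t_j^2=\frac{2(1-\eta)\ell_j}{\omega_j},\qquad\pi_j=\frac{\rho_j^p}{|\mathcal G_j|\,t_j^p}.$$
All other fine coordinates vanish. In the random case the prior depends only on the law of the sketch.

We have $t_j^2=x_jK^{o(1)}$ and $\rho_j^p=x_j^{-r'}K^{1+o(1)}$. Therefore
$$|\mathcal G_j|\pi_j=x_j^{-1}K^{1+o(1)}\ge K^{\eta+o(1)},\qquad\log(1/\pi_j)=(1+o(1))\ell_j.\tag{13}$$
Conditionally on $U$ and the sketch, Lemma 1 thus applies to every $I\in\mathcal G_j$ with $w_I\le\omega_j$.

For a fixed sketch, level $j$ contributes at least $(1-o(1))\rho_j^pt_j^{2-p}$ to the Bayes risk. For a random sketch it contributes at least
$$(1-o(1))\,\rho_j^p\Bigl(\frac{2(1-\eta)\kappa\ell_j2^j}{m_j}\Bigr)^{r'}\operatorname*{Ave}_I\,E\Bigl[U^{-r'}1\Bigl\{U\ge\max\Bigl(\eta,\frac{\kappa2^jw_I}{m_j}\Bigr)\Bigr\}\Bigr].$$
Given the sketch, the last expectation is at least $(1+r')(1-\eta-\kappa2^jw_I/m_j)$. This is linear in $w_I$, so its average over $I$ and over the sketch is at least
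$$(1+r')(1-\eta-\kappa)=1-(1+r')\eta .$$
In both cases, (10)–(12) show that the fine levels contribute at least $(1-O(\eta))v^pF$.

*The support of the prior.* By (13) and the Chernoff bound, the inequalities $\|\theta_j\|_p\le\rho_j/(1-\eta)$ hold at all fine levels, except with probability at most $J\exp(-K^{\eta/2})$. When they hold, $\theta\in\Theta^\alpha_{p,q}(C)$.

We may assume that the estimator takes values in an $\ell_2$ ball of radius $O(\sqrt n)$ containing the body, since projecting onto that ball reduces the loss on the body. Under the prior, $\|\theta\|_2$ is bounded by a power of $n$. The exceptional event therefore contributes $o(1)$ to the average risk. So the maximum risk over the body is at least the Bayes risk minus $o(1)$. Now let $\eta\to0$. □

### 4.3. The upper bound for fixed sketches

Let $N\asymp KJ^b$, so that $F\asymp K$. The estimator for the coarse levels has to adapt to the share $u$ of the radius which lies there. The next lemma, proved in the Appendix, provides this.

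**LEMMA 2.** *For any finite initial set of levels, there is an estimator based on their $y_I$ whose risk on those levels is at most $R(u)+O(\eta)K+o(K)$. Here $u\le1$ is the $\ell_q$ norm of $(c_j)$ over those levels. The bound is uniform in $\theta$ and in the set of levels.*

Keep all coefficients with $x_j\le J^{b-1/2}$, and apply Lemma 2 to them. This uses $o(N)$ statistics. Estimate by zero the levels with $x_j>K^{1+\eta}$. Their energy is $O(K^{1-2a\eta})=o(K)$.

On each remaining level, apply Proposition 1 with
$$\ell_j=2\log x_j+\eta J,\qquad s_j=\lceil Kx_j^{-1/2}\rceil,\qquad m_j=\Bigl\lfloor(1-\eta)N\frac{\ell_j^{1/(b-1)}}{\sum_i\ell_i^{1/(b-1)}}\Bigr\rfloor .$$
At most $N$ statistics are used in all. Uniformly in $j$, we have $m_j\asymp KJ^{b-1}=o(2^j)$ and $s_j\log(e2^j/s_j)=o(m_j)$. The hypotheses of the proposition hold for large $n$, and
$$\mu_j^2=(1+O(\eta))\,2\ell_j2^j/m_j\lesssim x_j .$$

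The remainder terms at level $j$ are as follows.

* The bound (7) is at most $Kx_j^{-g/2}$.
* The term $2^j\mu_j^2e^{-\ell_j}$ is $O(Ke^{-\eta J})$.
* The bound (8) is $O(Kx_j^{1-2\alpha})$.

There are $O(J)$ levels, and the smallest $x_j$ tends to infinity. So each of the three sums is $o(K)$, the last because $\alpha>1/2$.

The first two terms of (6) total at most $(1+O(\eta))\mu_j^{2-p}\|\theta_j\|_p^p$. Let $v$ be the $\ell_q$ norm of $(c_j)$ over the sketched levels, so that $\|(u,v)\|_q\le1$. By (10)–(12), with equality in (11) up to rounding, the total risk is at most
$$R(u)+v^pF+O(\eta)K+o(K),\tag{14}$$
with $\kappa=1$. Together with Proposition 2, this proves Theorem 2 for fixed sketches.

### 4.4. The gain from randomization

Keep the choices of Section 4.3, and let $\kappa=\kappa^{\rm ran}=\int_0^1t^{1/r'}dt$. Fix a power of two $B$ so large that
$$B^{-1}\sum_{i=1}^B(i/B)^{1/r'}\le\kappa/(1-\eta).$$
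Split each sketched level into $B$ equal blocks, and label them $1,\dots,B$ by a uniformly random permutation. To the block labelled $i$ give
$$\bigl\lfloor(1-\eta)(i/B)^{1/r'}m_j/(\kappa B)\bigr\rfloor$$
statistics. The total for the level is at most $m_j$.

Apply the random version of Proposition 1 to each block, with the same $s_j$ and $\ell_j$. As $B$ is fixed, the hypotheses still hold and the remainders still sum to $o(K)$. The term (8) is absent, so no condition on $\alpha$ arises.

A given coordinate now faces a random threshold $\tilde\mu$, with
$$\tilde\mu^2\le(1+O(\eta))\,\kappa\mu_j^2\,(i/B)^{-1/r'},\qquad i\text{ uniform on }\{1,\dots,B\}.$$
Since $P(i/B\le z)\le z$ for all $z\ge0$, we have for every $t>0$
$$P\{(1+\eta)\tilde\mu\ge t\}\le(1+O(\eta))\,(\kappa\mu_j^2/t^2)^{r'} .$$
Consequently
$$E\,\theta_I^21\{|\theta_I|\le(1+\eta)\tilde\mu\}\le(1+O(\eta))\,(\kappa\mu_j^2)^{r'}|\theta_I|^p.$$
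Integrating the same tail bound gives
$$E\min(\theta_I^2,\tilde\mu^2)\le(2/p+O(\eta))\,(\kappa\mu_j^2)^{r'}|\theta_I|^p .$$
The first two terms of (6), summed over the blocks, thus have expectation at most $(1+O(\eta))(\kappa\mu_j^2)^{r'}\|\theta_j\|_p^p$. This gives (14) with $\kappa=\kappa^{\rm ran}$, and completes the proof of Theorem 2. □

### 4.5. The bump algebra

We prove Corollary 2. Here $b=2$ and $S=2\log^2n/(9\log2)$. By (3), the function $\Gamma(u)=V(u\sqrt n)/K$ does not depend on $h$. It is continuous, concave, nondecreasing and unbounded on $[0,\infty)$. Its left derivative therefore satisfies $0<\Gamma'(1)<\infty$. The scaling relation in (3) also gives $V'(t)\asymp t^{-1/3}$, and hence the order of $N_c$.

By (3), $R(u)/K\to\Gamma(u)$. The convergence is uniform on $[0,1]$, since the functions are monotone and the limit is continuous. The definition of $N_c$ gives $F/K\to\Gamma'(1)/\sqrt\lambda$. Theorem 2 now yields
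$$\frac{\mathcal R_N}{\mathcal R}\to\frac1{\Gamma(1)}\max_{0\le u\le1}\Bigl\{\Gamma(u)+(1-u)\frac{\Gamma'(1)}{\sqrt\lambda}\Bigr\}.$$
By concavity, the maximum is attained at $u=1$ if and only if $\lambda\ge1$. □

## 5. Rates over Besov bodies

### 5.1. Lower bounds

It suffices to treat random sketches, and each term of (1) separately.

*The first term.* Take a level of size $M\in[K,2K)$. Give its coordinates independent random signs and common magnitude $\sqrt nM^{-\alpha-1/2}\asymp1$. This prior lies in the body, and its Bayes risk from the full data is of order $K=C^2n^{-r}$.

*The second term.* Take a level of size $M\in[2N,4N)$. Let $\theta$ be uniform on the Euclidean sphere of radius $CM^{-\alpha}$ in that level, which lies in the body. Let $P$ be the orthogonal projection of $\mathbb R^M$ onto the subspace annihilated by the sketch. Its rank is at least $M/2$. Given the sketch, the reflection $\theta\mapsto\theta-2P\theta$ preserves both the prior and the law of the retained data. The Bayes risk is therefore at least $E\|P\theta\|_2^2\ge C^2M^{-2\alpha}/2$.

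*The third term, with $b=1$.* Let $M\ge16$ be the smallest power of two with $M^{2a+1}\log M\ge2nN$. Put one spike of height $t=\sqrt nM^{-a}$ at a uniformly random position in the level of size $M$. Given the sketch, the mutual information between the position and the retained data is at most the average Kullback–Leibler divergence from the zero signal. By (9), this is at most $t^2N/(2M)\le\frac14\log M$.

By Fano's inequality, any rule misidentifies the position with probability at least $1/2$. The risk is then at least $t^2/4$. Since $M^{2a+1}\lesssim nN/\log(nN)$, this is $\gtrsim C^2(\log n/(nN))^{r'}$.

*The third term on the line.* For bounded $n$ the preceding bound suffices. For large $n$, we need only consider those $N$ for which the third term of (1) exceeds the other two. As $2\alpha>r'$, this forces $|\log(N/K)|=O(\log\log n)$ and $F\gtrsim K$. Along any sequence of such pairs $(n,N)$, Proposition 2 gives $\mathcal R_N\ge(1-o(1))F$. This is the required bound.

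### 5.2. Upper bounds

Define $Q$ so that the expression in braces in (1) equals $Q^{-2\alpha}$. Our target is $T=nQ^{-2\alpha}$. We have $Q\le\min(K,N)$, and hence $Q\le T$.

The zero estimator has risk $O(n)$, which suffices if $Q<1$ or if $N$ is bounded. Also, (1) changes by a bounded factor when $N$ is multiplied by a constant. So we may assume $Q\ge1$, and it is enough to use $O(N)$ statistics.

In this subsection put
$$x_j=2^j/Q,\qquad\beta=2a/g,\qquad X=Q^{1/\beta},\qquad k_j=Qx_j^{-\beta},\qquad L=\log n.$$
The sign of $\beta-1$ is that of $\alpha-g$. We have
$$n2^{-2aj}=Tk_j^g,\qquad n(QX)^{-2a}=T,\qquad QXL^b\le NT.\tag{15}$$
The last relation is a rearrangement of $(L^b/(nN))^{r'}\le Q^{-2\alpha}$.

Fix $\tau\in(0,\beta)$. If $\beta>1$, require also $\tau<\beta-1$. For fixed sketches, require also $\tau<2\alpha-1$. Let $x_0$ be a large constant.

Levels with $x_j\le x_0$ are kept in full and estimated by $y_I$, using $O(Q)$ statistics and with risk $O(Q)$. Levels with $x_j>\max(x_0,X)$ are estimated by zero, with risk $O(T)$ by (15). To the $O(L)$ remaining levels, apply Proposition 1 with $\eta=1/6$ and
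$$s_j=\lceil Qx_j^{-\tau}\rceil,\qquad\ell_j=(2+\beta)\log x_j,\qquad m_j=\min\bigl\{2^j,\lceil Qx_j^{-\tau/2}+N_j\rceil\bigr\},$$
where
$$N_j=0\quad(\beta>1),\qquad N_j=N/L\quad(\beta=1),\qquad N_j=N(x_j/X)^{(1-\beta)/2}\quad(\beta<1).$$
On these levels $Qx_j^{-\tau}\ge1$. The hypotheses of the proposition hold once $x_0$ is large, and $\sum m_j=O(N)$.

The bound (7) is at most $Tx_j^{-(\beta-\tau)g}$. The bound (8), when needed, is $O(Tx_j^{1-2\alpha+\tau/2}\log x_j)$. Both sum to $O(T)$.

For the other terms, set $\nu_j=k_j\mu_j^2/T$. Then $2^j\mu_j^2e^{-\ell_j}=T\nu_j/x_j$. Using only $c_j\le1$, we have shown that
$$E\|\hat\theta-\theta\|_2^2\lesssim T\bigl(1+\max_j\nu_j\bigr)+\sum_jW(\theta_j,\mu_j).\tag{16}$$
Moreover, (15) gives
$$W(\theta_j,\mu_j)\le Tc_j^p\nu_j^{1-p/2}.\tag{17}$$
Since $\mu_j^2\asymp\ell_j2^j/m_j$ and $Q\le T$,
$$\nu_j\lesssim\ell_jx_j^{-\beta}+\frac{Q^2}T\,\frac{\ell_jx_j^{1-\beta}}{Qx_j^{-\tau/2}+N_j}.$$
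Every positive power of the first term has a bounded sum over $j$. For the second term we use $\ell_j\lesssim L$, $Q^2X^{1-\beta}=QX$ and (15).

* If $\beta>1$, it is $O(\ell_jx_j^{1-\beta+\tau/2})$, and every positive power has a bounded sum.
* If $\beta<1$, it is $O((x_j/X)^{(1-\beta)/2})$, with the same conclusion.
* If $\beta=1$, it is $O(L^{2-b})$. Hölder's inequality gives $\sum c_j^p\lesssim L^{(1-p/q)_+}=L^{(b-2)(1-p/2)}$.

In each case $\max\nu_j\lesssim1$, and (17) sums to $O(T)$. This proves Theorem 1 for Besov bodies. □

## 6. Triebel bodies and total variation

The lower bounds for Triebel bodies follow from (4), since $\Theta^\alpha_{p,p\wedge q}$ has $b=2$ on the line. Off the line, the upper bounds follow from (4) as well.

For total variation we use the Haar basis $(\psi_I)$, with half-open intervals. Let $|Df|$ be the variation measure of $f$. Then
$$TV(\psi_I)\le4\cdot2^{j/2},\qquad|\theta_I|\le|I|^{1/2}|Df|(I).$$
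Apart from the constant term, it follows that $\Theta^1_{1,1}(C/4)\subset TV(C)\subset\Theta^1_{1,\infty}(C)$. This gives the lower bound.

It remains to prove the upper bounds on the line. Use the sketch and estimator of Section 5.2 with $b=2$. Both classes satisfy $c_j\le1$, so (16) holds with $\max\nu_j\lesssim1$. The latter bound says that $\mu_j^2\lesssim\lambda^22^j$, where $\lambda^2=T/Q^2$. Since $\alpha p=2-p$, we have $\lambda^{2-p}C^p=T$. The next lemma therefore completes the proof of Theorem 1.

**LEMMA 3.** *Let $\theta\in\Phi^\alpha_{p,q}(C)$ with $\alpha=2/p-1$, or let $\theta$ be the Haar coefficients of a function in $TV(C)$, with $p=1$. For every $\lambda>0$,*
$$\sum_I\min(\theta_I^2,\lambda^2/|I|)\lesssim\lambda^{2-p}C^p .$$

PROOF. In the Triebel case let $G(t)=\sup_{I\ni t}2^{j(\alpha+1/2)}|\theta_I|$, so that $\|G\|_{L^p}\le C$. The sum is at most
$$\int_0^1\sum_j\min\bigl(2^{-2\alpha j}G(t)^2,\ 2^{2j}\lambda^2\bigr)dt\lesssim\lambda^{2\alpha/(\alpha+1)}\int_0^1G(t)^{2/(\alpha+1)}dt,$$
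and $2/(\alpha+1)=p$.

For total variation, let $\gamma_I=|I|\,|Df|(I)/\lambda$. The term indexed by $I$ is at most $\lambda|Df|(I)\min(\gamma_I,1/\gamma_I)$. So the sum is at most
$$\lambda\int\sum_{I\ni t}\min(\gamma_I,1/\gamma_I)\,d|Df|(t).$$
Along the intervals containing $t$, $\gamma_I$ falls by a factor of at least two at each step. The inner sum is thus at most $4$, and the total is at most $4\lambda C$. □

## 7. Discussion

### 7.1. Refinements

*Subsets of wavelet coefficients.* Suppose the sketch consists of $N$ wavelet coefficients. In a level of size $M\in[2N,4N)$, place a spike $\pm CM^{-a}$ with random sign and position. It goes unobserved with probability at least $1/2$, so the risk is $\gtrsim C^2N^{-2a}$. The minimax rate then requires $N\gtrsim K^{\alpha/a}$. The exponent in [DJ98, (52)] can therefore be improved only by mixing coefficients.

*The condition $\alpha>1/2$.* For $1<p<2$ and $N\le M/2$, the Gelfand width of order $N$ of the unit ball of $\ell_p^M$ in $\ell_2^M$ is $\asymp\min(1,M^{1-1/p}N^{-1/2})$ [Gluskin (1983)]. Taking $M\asymp N^{p/(2p-2)}$ gives $\mathcal R_N^{\rm fix}\gtrsim C^2N^{-ap/(p-1)}$ at every noise level. If $\alpha<1/2$, then $ap/(p-1)<2\alpha$, so (1) fails for fixed sketches. We leave the case $\alpha=1/2$ open.

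*Other problems.* Our exact constants concern Besov bodies on the critical line. For total variation we have only the order. The procedures use $(\alpha,p,q,C)$, and the estimator in Proposition 1 searches over subsets, so we make no claim about adaptation to these parameters or about running time. Sketches chosen sequentially, each statistic depending on the earlier values, are outside our definition.

### 7.2. Relation to other work

The function classes, the exponents $r$ and $r'$, and the function $V$ are taken from [DJ98]. Lemma 1 is the sparse two-point calculation of Donoho and Johnstone (1994), applied at the leverage of a coordinate.

Without noise, the problem is one of Gelfand widths [Kashin (1977); Garnaev and Gluskin (1984)] or of randomized approximation [Mathé (1991); Heinrich (1992); recently, Kunsch and Wnuk (2024)]. The term $N^{-2\alpha}$ belongs to that theory. The design which keeps coarse levels in full and compresses the finer ones is that of Donoho (2006), who applied it to the bump algebra.

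The inflation of the noise variance by $M/m$ is known as noise folding [Arias-Castro and Eldar (2011)]. The closest earlier lower bound is that of Candès and Davenport (2013, Corollary 1). They show that, for every fixed $m\times M$ matrix and unit noise, the minimax total squared error over $k$-sparse vectors is at least of order $k(M/m)\log(M/k)$. Our Fano argument in Section 5.1 is a one-spike version of theirs. Used at a single level, such a bound gives one logarithm. The higher powers on the critical line come from the division of the leverage (9) among levels.

Pilanci and Wainwright (2015) give upper bounds for sketched constrained least squares, including the case of folded noise. Yang, Pilanci and Wainwright (2017) show, for kernel ridge regression, that a sketch whose size is of the order of the statistical dimension keeps the minimax rate. That dimension corresponds to our $K$. By Corollary 1, the analogous statement for random sketches with $p<2$ holds precisely when $\alpha>2/p-1$. Donoho, Johnstone, Maleki and Montanari (2011) find the exact minimax risk of $\ell_1$-penalized least squares over $\ell_p$ balls, for Gaussian matrices with $m$ proportional to $M$, and give applications to bounded variation. In Theorem 2 the optimization is over all sketches and all estimators.

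Several of our tools are standard. Proposition 1 combines restricted isometry [Candès and Tao (2005)] with complexity-penalized least squares [Foster and George (1994); Birgé and Massart (2001)]. Lemma 2 uses the sample-splitting device of Nemirovski (2000); much stronger adaptation results are in Zhang (2005). The total variation part of Lemma 3 is an elementary relative of the inequalities of Cohen, Dahmen, Daubechies and DeVore (2003). The mixed strategies of Sections 4.2 and 4.4 resemble those of General Lotto games [Hart (2008)].

## APPENDIX

PROOF OF PROPOSITION 1.

*Step 1: the matrix.* Let $A$ be $m\times M$ with iid $N(0,1/m)$ entries, and let $A'$ consist of $k$ given columns. For $t>0$, each of the events
$$\max_{\|v\|_2=1}\|A'v\|_2>1+\sqrt{k/m}+t,\qquad\min_{\|v\|_2=1}\|A'v\|_2<1-\sqrt{k/m}-t$$
has probability at most $e^{-mt^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. Take $t^2=6k\log(eM/k)/m$, and sum over $k$ and the at most $(eM/k)^k$ sets of $k$ columns. The total is at most $2\sum_{k\ge1}e^{-2k}<1/3$. Apply the first bound also to $A$ itself, with $t=3$. With probability at least $1/2$, we then have $\|A\|_{\rm op}\le\sqrt{M/m}+4$ and
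$$\bigl|\|Av\|_2-\|v\|_2\bigr|\le4\sqrt{k\log(eM/k)/m}\ \|v\|_2\tag{18}$$
for all $k$ and all $k$-sparse $v$. The random sketch is $A$ conditioned on this event. The fixed sketch is any one matrix in the event.

Put $\delta=\eta^2$. For $D$ large, (18) gives
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\qquad\text{for all $2s$-sparse }v.\tag{19}$$
For the random sketch, $E\|Ah\|_2^2\le2\|h\|_2^2$.

For the fixed sketch, let $k=\lceil m/\log(eM/m)\rceil$. Since $m\ge\log(eM)$, we have $k\log(eM/k)\le3m$. Split $h$ into blocks of $k$ entries in decreasing order of magnitude. The $\ell_2$ norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. By (18),
$$\|Ah\|_2\le8\bigl(\|h\|_2+k^{-1/2}\|h\|_1\bigr).$$
In both cases it therefore suffices to prove (6) for given $A$, with $\|h\|_2^2+\|Ah\|_2^2$ in place of $\|h\|_2^2$.

*Step 2: the estimator.* Let $\hat\theta$ minimize
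$$\|Ay-Av\|_2^2+\mu^2\|v\|_0\qquad\text{over }\|v\|_0\le s,$$
where $\|v\|_0$ counts the nonzero entries. Write
$$t=\theta-h,\qquad d=\hat\theta-t,\qquad\xi=A^{\mathsf T}Az,\qquad W=W(t,\mu),$$
where $z=y-\theta$. Each $\xi_I$ is centered Gaussian, with standard deviation at most $\sigma=(1+\eta)(\sqrt{M/m}+4)$. By definition $(1-3\eta)\mu=\sigma\sqrt{2\ell}$, and $\sigma\le\eta^3\mu$ if $D\ge\eta^{-6}$.

Compare $\hat\theta$ with the vector $v^*$ given by $v_I^*=t_I1\{|t_I|>\mu\}$, for which $\|v^*-t\|_2^2+\mu^2\|v^*\|_0=W$. Expand the squares, and use (19) together with $2|\langle Ah,Av\rangle|\le\delta\|Av\|_2^2+\delta^{-1}\|Ah\|_2^2$. This gives
$$(1-2\delta)\|d\|_2^2-2\langle\xi,d\rangle+\mu^2\|\hat\theta\|_0\le(1+3\delta)W+2\delta^{-1}\|Ah\|_2^2-2\langle\xi,v^*-t\rangle .$$
The last term has mean zero. If we set
$$\Delta_I=(1-2\delta)d_I^2-2\xi_Id_I+\mu^21\{\hat\theta_I\ne0\}-\min(t_I^2,\mu^2),$$
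it follows that
$$E\sum_I\Delta_I\le3\delta W+2\delta^{-1}\|Ah\|_2^2.\tag{20}$$

*Step 3: bounds for single coordinates.* Let $H_I=d_I^2-t_I^21\{|t_I|\le(1+\eta)\mu\}$. We claim that, if $|t_I|>\eta\mu$, then
$$\Delta_I\ge\eta H_I-6\delta\min(t_I^2,\mu^2)-\xi_I^2/\delta.\tag{21}$$
Use $2\xi_Id_I\le\delta d_I^2+\xi_I^2/\delta$, and distinguish three cases.

* If $\hat\theta_I\ne0$, then $\Delta_I+\xi_I^2/\delta\ge(1-3\delta)d_I^2\ge\eta H_I$.
* If $\hat\theta_I=0$ and $|t_I|>(1+\eta)\mu$, then $H_I=t_I^2$ and
$$\Delta_I+\xi_I^2/\delta\ge\{1-3\delta-(1+\eta)^{-2}\}t_I^2\ge(2\eta-6\eta^2)t_I^2\ge\eta H_I .$$
* If $\hat\theta_I=0$ and $|t_I|\le(1+\eta)\mu$, then $H_I=0$ and $\Delta_I+\xi_I^2/\delta\ge-3\delta t_I^2\ge-6\delta\min(t_I^2,\mu^2)$.

This proves (21). Next we claim that, if $|t_I|\le\eta\mu$, then
$$\Delta_I\ge\eta H_I+2\xi_It_I-2\delta t_I^2-6\xi_I^21\{|\xi_I|>(1-3\eta)\mu\}.\tag{22}$$
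If $\hat\theta_I=0$, then $H_I=0$ and $\Delta_I=2\xi_It_I-2\delta t_I^2$. If $\hat\theta_I\ne0$, minimizing a quadratic in $d_I$ gives
$$\Delta_I-\eta d_I^2-2\xi_It_I\ge\mu^2-\frac{(|\xi_I|+|t_I|)^2}{1-2\eta}.$$
The right side is nonnegative when $|\xi_I|\le(1-3\eta)\mu$. Otherwise $|t_I|\le|\xi_I|$, and it is at least $-6\xi_I^2$. This proves (22).

*Step 4: summation.* At most $W/(\eta\mu)^2$ coordinates fall under (21). Their terms $\xi_I^2/\delta$ have total expectation at most $\sigma^2W/(\eta^4\mu^2)\le\eta^2W$. In (22), the terms $\xi_It_I$ have mean zero. The bound $EZ^21\{|Z|>\lambda\}\le2\lambda e^{-\lambda^2/2}$, valid for $\lambda\ge1$, gives
$$E\,\xi_I^21\{|\xi_I|>(1-3\eta)\mu\}\le2\mu^2e^{-\ell}.$$
Insert these bounds in (20) and divide by $\eta$:
$$E\|d\|_2^2\le\sum_It_I^21\{|t_I|\le(1+\eta)\mu\}+10\eta W+2\eta^{-3}\|Ah\|_2^2+12\eta^{-1}M\mu^2e^{-\ell}.$$
The sum on the right is at most $2W$, and neither it nor $W$ decreases when $t$ is replaced by $\theta$. Finally,
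$$\|\hat\theta-\theta\|_2^2\le(1+\eta)\|d\|_2^2+(1+\eta^{-1})\|h\|_2^2 .$$
This gives (6). □

PROOF OF LEMMA 2. Multiplying either the radius or the noise level by $s\ge1$ multiplies the minimax risk by at most $s^2$. This follows from scaling, because the risk is monotone in both. Also, Section 5.2, which does not use Section 4, gives $R(u)\lesssim u^{2/(2\alpha+1)}K$ whenever $u^2n\ge2$.

Let $u_k=(1+\eta)^{-k}$ for $0\le k\le k_0$, where $k_0$ is the first index with $u_{k_0}\le\eta^{\alpha+1/2}$. With an independent standard Gaussian vector $z'$, form
$$y'=y+\eta z',\qquad y''=y-z'/\eta .$$
These are independent, with noise variances $1+\eta^2$ and $1+\eta^{-2}$. From $y'$, compute a minimax estimator $\hat\theta^{(k)}$ for the restriction of $\Theta^\alpha_{p,q}(u_kC)$ to the given levels.

Let $u_k$ be the smallest grid point which is at least $u$. Then either $u_k\le(1+\eta)u$ or $k=k_0$. In both cases the risk of $\hat\theta^{(k)}$ is at most $R(u)+O(\eta)K$.

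Let $\hat\theta$ be the candidate closest to $y''$. Comparing its distance to $y''$ with that of $\hat\theta^{(k)}$ gives
$$\|\hat\theta-\theta\|_2^2-\|\hat\theta^{(k)}-\theta\|_2^2\le2\zeta\,\|\hat\theta-\hat\theta^{(k)}\|_2 .$$
Here $\zeta$ is, given $y'$, the largest absolute value of at most $k_0$ centered normal variables of variance $1+\eta^{-2}$. By the triangle inequality,
$$\|\hat\theta-\theta\|_2\le\|\hat\theta^{(k)}-\theta\|_2+2\zeta .$$
Since $E\zeta^2$ is bounded in terms of $\eta$ alone, the selection adds $O(\sqrt K)=o(K)$ to the risk. Averaging $\hat\theta$ over $z'$ removes the auxiliary randomization and does not increase the risk. □

## REFERENCES

ARIAS-CASTRO, E. and ELDAR, Y. C. (2011). Noise folding in compressed sensing. *IEEE Signal Process. Lett.* **18** 478–481.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

CANDÈS, E. J. and DAVENPORT, M. A. (2013). How well can we estimate a sparse vector? *Appl. Comput. Harmon. Anal.* **34** 317–323.

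CANDÈS, E. J. and TAO, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* **51** 4203–4215.

COHEN, A., DAHMEN, W., DAUBECHIES, I. and DEVORE, R. (2003). Harmonic analysis of the space BV. *Rev. Mat. Iberoamericana* **19** 235–263.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

DONOHO, D. L. (2006). Compressed sensing. *IEEE Trans. Inform. Theory* **52** 1289–1306.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory Related Fields* **99** 277–303.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DONOHO, D. L., JOHNSTONE, I. M., MALEKI, A. and MONTANARI, A. (2011). Compressed sensing over $\ell_p$-balls: Minimax mean square error. arXiv:1103.1943.

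FOSTER, D. P. and GEORGE, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22** 1947–1975.

GARNAEV, A. YU. and GLUSKIN, E. D. (1984). On widths of the Euclidean ball. *Soviet Math. Dokl.* **30** 200–204.

GLUSKIN, E. D. (1983). Norms of random matrices and widths of finite-dimensional sets. *Mat. Sb.* **120** 180–189.

HART, S. (2008). Discrete Colonel Blotto and General Lotto games. *Internat. J. Game Theory* **36** 441–460.

HEINRICH, S. (1992). Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity* **8** 277–300.

JOHNSTONE, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford Univ.

KASHIN, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41** 334–351.

KUNSCH, R. J. and WNUK, M. (2024). Adaptive and non-adaptive randomized approximation of high-dimensional vectors. arXiv:2410.23067.

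MATHÉ, P. (1991). Random approximation of Sobolev embeddings. *J. Complexity* **7** 261–281.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

PILANCI, M. and WAINWRIGHT, M. J. (2015). Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inform. Theory* **61** 5096–5115.

YANG, Y., PILANCI, M. and WAINWRIGHT, M. J. (2017). Randomized sketches for kernels: Fast and optimal nonparametric regression. *Ann. Statist.* **45** 991–1023.

ZHANG, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33** 54–100.
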